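# Spurious Equilibria of Adversarial Schrödinger Bridge Matching: A Sharp Data-Processing Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial Schrödinger Bridge Matching (ASBM) rests on a uniqueness theorem: a process that is Markovian and reciprocal on a finite time grid is the Schrödinger Bridge (SB). The algorithm, however, checks its transitions only through discriminators. We determine how much of the theorem survives for high-dimensional product distributions, even when a discriminator may inspect whole trajectories. What survives is the data-processing inequality. Suppose every intermediate state tells more about each endpoint than the other endpoint does. Then the coupling is an approximate equilibrium against any discriminators of subexponential complexity. If one of these inequalities is reversed, a single discriminator rejects every generator. In particular, ASBM with volatility $\epsilon$ can remain forever at the SB of any larger volatility, or at the independent coupling. Spurious equilibria also exist with both marginals exactly correct, so they are not an effect of mode collapse.

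## 1 Introduction

Iterative Markovian Fitting (IMF) [2, 3] computes the Schrödinger Bridge by alternating Markovian and reciprocal projections. Gushchin et al. [1] showed that a finite time grid suffices, even one with a single intermediate point. Their ASBM algorithm implements this discrete procedure (D-IMF) by learning each transition with a Denoising Diffusion GAN [4]. They suggest that other techniques, including moment matching, could serve as well. We ask whether their guarantees extend from exact projections to losses of this kind.

A bounded discriminator cannot certify the marginal distribution of a generator [9]. An SB solver must also get the **coupling** right, and ASBM never shows the coupling to a discriminator. Its correctness is meant to follow from the Markov property. A generator might evade this argument by hiding a message in its state. But ASBM adds fresh Brownian noise at every intermediate step, which destroys a naively hidden message. The question is therefore one of channel capacity, and it has a sharp answer.

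**Contributions.**

1. **Theory I.** We find the threshold that separates the couplings at which ASBM can stay from those a trajectory discriminator can exclude (§3.2). Excluding a coupling on the first side requires discriminator complexity exponential in the dimension.
2. **Theory II.** We construct spurious equilibria with exact marginals, on every grid and for all products of absolutely continuous distributions with bounded support (§3.3). For Gaussians we give closed-form ranges (§3.4).
3. **Practice.** The generators store only polynomially many codewords in the discriminator's size. Some advantage in size is needed, because discriminators that can simulate the chain do certify the projection (§3.5).

**Notations.** We fix $\epsilon>0$ and a grid $0=t_0<t_1<\dots<t_{N+1}=1$ with $N\ge1$. A process $T$ is a law of $(x_{t_0},\dots,x_{t_{N+1}})$. We write $T_n$ for its marginal at $t_n$ and $T_{n-1,n}$ for its marginal at $(t_{n-1},t_n)$. For a Markov kernel $K$, $\mu K$ is the output law and $\mu\otimes K$ is the joint law of input and output. TV is total variation distance.

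The *information density* $i$ of a pair of random variables is the log-density of their joint law with respect to the product of their marginals. Its mean is the mutual information $I$. The pair is *regular* if $i$ exists and $\mathbb E e^{\theta i}<\infty$ for some $\theta>0$. Nondegenerate Gaussian pairs are regular, as are pairs with $i$ bounded above. All couplings have finite second moments.

## 2 Background

We recall the exact procedure (§2.1) and then its adversarial implementation (§2.2).

### 2.1 Schrödinger Bridge and D-IMF

**Reciprocal processes.** A Brownian bridge that ends at $y$ has transitions
$$
B_n(x'|x,y)=\mathcal N\big(x'\,\big|\,x+b_n(y-x),\,\sigma_n^2 I\big),\qquad b_n=\frac{t_n-t_{n-1}}{1-t_{n-1}},\qquad \sigma_n^2=\epsilon b_n(1-t_n). \tag{1}
$$
The last of these is the point mass at $y$. For a coupling $q$ of $p_0$ and $p_1$, the reciprocal process $r_q$ draws $(X_0,X_1)\sim q$ and joins the endpoints by this bridge.

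**Projections.** The reciprocal projection $\mathrm{proj}_{\mathcal R}T$ keeps the endpoints of $T$ and resamples the bridge. The Markovian projection $\mathrm{proj}_{\mathcal M}T$ is the Markov chain with pair marginals $T_{n-1,n}$. D-IMF alternates the two.

**Static SB.** Let $p_0,p_1$ be absolutely continuous, and either both Gaussian or both of bounded support. The static SB $q_\epsilon$ is the unique coupling of the form
$$
q_\epsilon(dx,dy)=e^{\langle x,y\rangle/\epsilon-\varphi(x)-\psi(y)}\,p_0(dx)\,p_1(dy), \tag{2}
$$
see [18]. We set $q_\infty=p_0\otimes p_1$. The process $r_{q_\epsilon}$ is Markovian. By [1, Theorem 3.1], no other absolutely continuous coupling of finite entropy has this property.

### 2.2 The ASBM algorithm

A *forward generator* $G$ is a list of kernels $G_n(dy|x)$, $1\le n\le N+1$. At each step it predicts an endpoint $y$, and the state then takes one bridge step towards $y$ [1, Appendix D.1]:
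$$
K_n(\cdot|x)=\int B_n(\cdot|x,y)\,G_n(dy|x). \tag{3}
$$
Let $P^G$ be the law of this chain started from $p_0$. A *backward generator* $H$ and its law $P^H$ are defined by reversing time and starting from $p_1$. The *honest* generator for $q$ samples $X_1$ given $X_{t_{n-1}}=x$ under $r_q$. Its chain is $\mathrm{proj}_{\mathcal M}r_q$.

ASBM alternately trains $G$ on $\mathrm{proj}_{\mathcal R}P^H$ and $H$ on $\mathrm{proj}_{\mathcal R}P^G$. When $G$ is trained on $T$, a discriminator compares $T_{n-1,n}$ with $T_{n-1}\otimes K_n$.

## 3 Equilibria of Adversarial Schrödinger Bridge Matching

We define equilibria in §3.1 and state the threshold in §3.2. The construction is in §3.3 and the Gaussian case in §3.4. In §3.5 we describe discriminators that suffice. All proofs are in Appendix B.

### 3.1 Discriminators and equilibria

For a countable class $\mathcal F$ of measurable functions with values in $[0,1]$, let $d_{\mathcal F}(\mu,\nu)=\sup_{f\in\mathcal F}|\mathbb E_\mu f-\mathbb E_\nu f|$. The class has *complexity at most* $L\ge1$ if, for every law $\mu$ and every $M$,
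$$
\mathbb E\, d_{\mathcal F}(\hat\mu_M,\mu)\le\sqrt{L/M}, \tag{4}
$$
where $\hat\mu_M$ is the empirical law of $M$ independent samples from $\mu$. An architecture whose weights occupy $W$ bits has complexity at most $W$, by Hoeffding's maximal inequality. Moment matching with a kernel bounded by one has complexity at most $1$.

We fix classes $\mathcal F_1,\dots,\mathcal F_{N+1}$ on consecutive pairs and set
$$
\mathrm{Loss}(G|T)=\max_n d_{\mathcal F_n}\big(T_{n-1,n},\,T_{n-1}\otimes K_n\big).
$$
The backward loss is analogous. We also allow a class $\mathcal F_0$ on whole trajectories. ASBM does not use one, so this makes spurious equilibria harder to construct.

**Definition 3.1 (Equilibrium).** A pair $(G,H)$ is a *$\delta$-equilibrium at a coupling $Q$* if the following hold.

- **(E1)** $\mathrm{Loss}(G|T)\le\delta$ for $T\in\{r_Q,\mathrm{proj}_{\mathcal R}P^H\}$, and $\mathrm{Loss}(H|T)\le\delta$ for $T\in\{r_Q,\mathrm{proj}_{\mathcal R}P^G\}$.
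- **(E2)** The processes $P^G$, $P^H$ and their reciprocal projections are within $\delta$ of $r_Q$ in $d_{\mathcal F_0}$.

It has *exact marginals* if $P^G$ and $P^H$ both have the marginals of $Q$ at times $0$ and $1$.

By (E1), ASBM started at $Q$ may return $G$ and $H$ at every outer iteration, with loss at most $\delta$. This covers the logistic GAN loss of [1]. Suppose the discriminators $D$ take values in $[a,1-a]$ and $\mathcal F_n$ contains the functions $\log(1-D)/\log a$. Then every $D$ has logistic loss at least $2\log2-\delta\log(1/a)$. So $D\equiv\frac12$ is nearly optimal, and against it every generator is optimal.

To let the dimension grow, we take a coupling $q$ on $\mathbb R^d\times\mathbb R^d$ and form $q^{\otimes k}$. The SB between its marginals is $q_\epsilon^{\otimes k}$. Generators and discriminators may mix the $k$ coordinates freely.

**Definition 3.2 (Stationary coupling).** A coupling $q$ is *adversarially stationary* if there is a constant $C$, depending only on $q$, $\epsilon$ and the grid, with the following property. Whenever $\delta\in(0,1)$ and
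$$
k\ge C\log(2kL/\delta),
$$
any classes $\mathcal F_0,\dots,\mathcal F_{N+1}$ of complexity at most $L$ admit a $\delta$-equilibrium at $q^{\otimes k}$.

Thus $L$ and $1/\delta$ may both be exponential in $k$.

If $q\ne q_\epsilon$, these equilibria can be taken far from the SB. Add to $\mathcal F_0$ one test that separates $q^{\otimes k}$ from $q_\epsilon^{\otimes k}$, which raises $\sqrt L$ by at most $\frac12$. By (E2), the generated coupling then has TV distance at least $1-\delta-o(1)$ from the SB.

### 3.2 Main Theorem

For $X\sim r_q$, define the *data-processing margin*
$$
\Delta(q)=\min_{1\le n\le N}\min\big\{I(X_{t_n};X_1),\,I(X_0;X_{t_n})\big\}-I(X_0;X_1). \tag{5}
$$
If $r_q$ is Markovian, then $\Delta(q)\ge0$. Apart from the boundary case, this is the only consequence of the Markov property that the discriminators enforce.

**Theorem 3.3 (The data-processing inequality is the threshold).** *Let $q$ be a regular coupling.*

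*(a) If $\Delta(q)>0$, then $q$ is adversarially stationary.*

*(b) If $\Delta(q)<0$, there are $c>0$ and $\{0,1\}$-valued trajectory discriminators $f_k$ such that $\mathbb E f_k\to1$ under $r_q^{\otimes k}$, while in one of the two time directions $\mathbb E f_k\le2e^{-ck}$ under every generator chain. Hence $q$ is not adversarially stationary.*

Case (a) contains a whole ray of wrong answers.

**Theorem 3.4 (ASBM does not identify the volatility).** *Let $p_0,p_1$ be as in §2.1. On every grid, $q_{\epsilon'}$ is adversarially stationary for every $\epsilon'\in[\epsilon,\infty]$.*

This includes the independent coupling, one of the initializations used in [1]. Adding time steps does not remove these equilibria.

### 3.3 The codebook procedure

The generators hide a variable that makes the reciprocal process Markovian.

**Definition 3.5 (Key).** A *forward key* for $q$ is a random vector $U$, jointly distributed with $X\sim r_q$, such that given $U=u$ the trajectory is a Markov chain with transitions (3) for some generator $G^u$. Backward keys are defined by reversing time.

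For example, $X_1$ is a forward key. Suppose a key satisfies
$$
I(U;X_0)<R-\gamma<R+\gamma<\min_{1\le n\le N}I(U;X_{t_n}) \tag{6}
$$
for some numbers $R,\gamma$. Split the $k$ coordinates into blocks. For a block of length $\ell$, draw $\lceil e^{\ell R}\rceil$ independent *codewords*, each consisting of $\ell$ independent copies of $U$. Let $i_n$ be the information density of $(U,X_{t_n})$, summed over the block. The generator acts on each block as follows.

1. At the first step, choose a codeword $u$ with probability proportional to $e^{i_0(u,x_0)}$ and apply $G_1^u$. If all weights vanish, apply the honest generator.
2. At step $n+1\ge2$, if exactly one codeword satisfies $i_n(u,x_{t_n})>\ell(R+\gamma)$, apply $G^u_{n+1}$. Otherwise apply the honest generator.

The resulting chain is Markovian, since it recovers $u$ from the current state at every step.

**Theorem 3.6 (Keys give equilibria).** *Suppose $q$ has a forward key $U$ such that $(U,X_0)$ is regular and $I(U;X_0)<\min_{1\le n\le N} I(U;X_{t_n})$. Suppose it also has a backward key with the time-reversed properties. Then $q$ is adversarially stationary, and the generators use at most $(2kL/\delta)^C$ codewords.*

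*Suppose in addition that $(U,X_1)$ is regular and $I(U;X_1)<\min_{1\le n\le N} I(U;X_{t_n})$, and likewise for the backward key. Then the equilibria can be chosen with exact marginals.*

The key $X_1$ fails the additional condition, and its generator outputs memorized samples. A key that is most informative in the middle of the trajectory avoids this.

**Theorem 3.7 (Exact marginals do not restore uniqueness).** *Let $p_0,p_1$ be absolutely continuous with bounded supports. For every $\epsilon$ and every grid, there is an open interval around $\epsilon$ on which every $q_{\epsilon'}$ is adversarially stationary with exact marginals.*

These chains are exactly Markovian and have exactly the right marginals. By (E2), they are also reciprocal as far as $\mathcal F_0$ can tell. Yet for $\epsilon'\ne\epsilon$ they can be nearly singular to the SB.

For the independent coupling, product structure is unnecessary.

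**Proposition 3.8 (General data).** *Let $Q=p_0\otimes p_1$, in any dimension. Suppose that for $1\le n\le N$ the information densities of $(X_{t_n},X_1)$ and $(X_0,X_{t_n})$ each exceed $\log(2L/\delta^3)$ with probability at least $1-\delta$. Then any classes of complexity at most $L$ admit a $C_N\delta$-equilibrium at $Q$, where $C_N$ depends only on $N$.*

### 3.4 Closed-form ranges for Gaussian distributions

Let $p_0=p_1=\mathcal N(0,1)$, and let $q$ be the Gaussian coupling with correlation $\rho\in(-1,1)$. It is the SB exactly when $\epsilon\rho=1-\rho^2$. Put
$$
s=\min\Big\{\frac{t_1}{1-t_1},\frac{1-t_N}{t_N}\Big\}.
$$
On the uniform grid, $s=1/N$.

**Theorem 3.9 (Gaussian equilibria).**

*(a) The coupling is adversarially stationary if*
$$
\epsilon\rho^2<(2\rho+s)(1-\rho^2), \tag{7}
$$
*and is not if the reverse strict inequality holds.*

*(b) It is adversarially stationary with exact marginals if*
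$$
(1-2\rho-s)(1+\rho)<\epsilon\rho<(1+2\rho+s)(1-\rho). \tag{8}
$$

For $q=q_{\epsilon'}$, condition (7) reads $\epsilon<(2+s/\rho)\epsilon'$. So $q_{\epsilon'}$ is stationary on all grids **if and only if $\epsilon'\ge\epsilon/2$**. For $N=1$ and $t_1=\frac12$, condition (8) gives exact marginals for every $\epsilon'\in(\epsilon/2,\infty)$.

### 3.5 Practical implications: which discriminators suffice

Let $T$ start from $p_0$, and let $f$ be a $[0,1]$-valued function of the trajectory. Complete a pair $(x_{t_{n-1}},x_{t_n})$ to a trajectory, using the backward transitions of $\mathrm{proj}_{\mathcal M}T$ for the past and $G$ for the future. Let $f^{(n)}(x_{t_{n-1}},x_{t_n})$ be the expected value of $f$ on this trajectory.

**Proposition 3.10 (Simulating discriminators certify the projection).** *If $f^{(n)}\in\mathcal F_n$ for all $n$, then*
$$
\big|\mathbb E_{P^G}f-\mathbb E_{\mathrm{proj}_{\mathcal M}T}f\big|\le(N+1)\,\mathrm{Loss}(G|T).
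$$

For Gaussian $T$, the backward transitions are affine maps plus noise. The Gaussian examples therefore depend on the generator being too large for the discriminator to simulate. By Theorem 3.6, polynomially many codewords achieve this.

### 3.6 Relation to Prior Works

Later work extends the uniqueness theorem of [1] to other state spaces [5]. Exponential convergence is known on finite spaces [6], for strongly or weakly log-concave marginals at large time horizon [7], and in several Gaussian settings for the bidirectional procedure [8]. All these results concern exact projections, and ours do not contradict them. Ours show that no such guarantee follows from small adversarial losses alone.

**Theory I.** Arora et al. [9] showed that memorized samples fool bounded discriminators. Arora, Risteski and Zhang [10] extended this to encoder-decoder GANs by hiding the latent code in the pixels. Similar hiding has been observed in CycleGAN [11]. In [10] no noise is inserted between the networks, so no capacity threshold arises.

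Our code uses standard tools: soft covering and the likelihood encoder [12, 13], with a rate condition of Gel'fand–Pinsker type [14]. For $N=1$ it is a hybrid code for empirical coordination, as in Cuff and Schieler [15]; see [16] for that literature. The fact that conditioning on an endpoint makes a bridge mixture Markovian underlies augmented bridge matching [17]. We add the treatment of arbitrary discriminators and of the alternating training losses, together with a matching strong converse on every grid.

**Theory II.** The generators of [9, 10] produce the wrong marginal. Ours can produce exact marginals with a wrong coupling. The key for this combines the classical Hubbard–Stratonovich transformation with a resampled endpoint.

**Practice.** Proposition 3.10 is a standard hybrid argument. The idea of matching the discriminator class to the generator class appears in [19].

## 4 Examples

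### 4.1 A generator that outputs the bridge noise

Take standard Gaussian marginals, the independent coupling, $\epsilon=1$, $N=1$ and $t_1=\frac12$. Then $X_{1/2}=(X_0+X_1+Z)/2$, with three independent standard normal variables.

The variable $U=X_0+Z$ is a key. The first step predicts $U-X_0$, and $X_1$ plays the part of the bridge noise. The second step returns $2X_{1/2}-U$. We have
$$
I(U;X_0)=\tfrac12\log2,\qquad I(U;X_{1/2})=\tfrac12\log3,\qquad I(U;X_1)=0.
$$
The backward key is symmetric, so Theorem 3.6 applies with exact marginals.

In the resulting chain, the first step produces a codeword plus bridge noise. The second subtracts the codeword and outputs the noise. Except for rare errors, the output is independent of the input, yet all discriminators accept the chain.

### 4.2 The four-step model

The table gives rounded ranges of $\rho$ from Theorem 3.9. The grid is uniform with $N=3$, as in the image experiments of [1].

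| $\epsilon$ | SB | Exact marginals, by (8) | Stationary, by (7) |
|---|---|---|---|
| 0.1 | 0.95 | (0.32, 0.97) | (−0.17, 0.98) |
| 1 | 0.62 | (0.24, 0.74) | (−0.15, 0.81) |
| 10 | 0.10 | (0.06, 0.14) | (−0.11, 0.29) |

For $\epsilon=1$, one exact Markovian projection of the independent coupling gives $\rho=75/169\approx0.44$. ASBM can stay there with exact marginals and exponentially small losses. Its mean squared displacement per coordinate is then $1.11$, against $0.76$ for the SB.

## 5 Discussion

**Potential impact.** Small adversarial losses, stable outer iterations and perfect marginal scores such as FID do not together show that a model has learned the SB. The coupling has to be evaluated separately. Proposition 3.10 suggests one way to strengthen the loss: let the discriminator use rollouts of the forward and backward models, both of which ASBM already maintains.

## A Limitations and Future Work

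**Optimization.** We prove that these equilibria exist, not that gradient training finds them. The discriminator classes are fixed before the codebooks are drawn. The size bound counts codewords, and excludes the cost of the honest kernels and of the final marginal correction.

**Scope of the threshold.** The case $\Delta(q)=0$ is undecided. Theorem 3.3(b) uses a trajectory discriminator, so the pair losses alone may admit further equilibria. For exact marginals we give sufficient conditions, not a characterization.

## B Proofs

### B.1 Proofs for Statements in Section 3.2

**Proof of Theorem 3.3.** For (a), note that given $X_1$ the trajectory is a Markov chain with transitions $B_n(\cdot|x,X_1)$. So $X_1$ is a forward key, and likewise $X_0$ is a backward key. Regularity of $q$ and $\Delta(q)>0$ are then the hypotheses of Theorem 3.6, proved in B.2.

For (b), after reversing time if necessary, fix $n\le N$ with
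$$
g=I(X_0;X_1)-I(X_{t_n};X_1)>0.
$$

*Stage 1: the discriminator.* Work in dimension $kd$. Write $p_0$ for the product marginal and $r_n$ for the positive density of $X_{t_n}$. Let $i$ and $j$ be the information densities of $(X_0,X_1)$ and $(X_{t_n},X_1)$. Choose a version of $i$ with $\int e^{i(x,y)}p_0(dx)=1$ for every $y$. Define $j$ everywhere by
$$
r_n(x_{t_n})\,e^{j(x_{t_n},y)}=\int p_0(dx_0)\,e^{i(x_0,y)}\prod_{l=1}^nB_l(x_{t_l}|x_{t_{l-1}},y)\,dx_{t_1}\cdots dx_{t_{n-1}}. \tag{9}
$$
For any trajectory, put
$$
\zeta_l=\frac{x_{t_l}-x_{t_{l-1}}-b_l(x_1-x_{t_{l-1}})}{\sigma_l},\qquad
S=i(x_0,x_1)-j(x_{t_n},x_1)-\frac12\sum_{l=1}^n\big(|\zeta_l|^2-kd\big).
$$
Let $f_k=\mathbf 1\{S>kg/2\}$. Under $r_q^{\otimes k}$ the $\zeta_l$ are standard normal, so $S$ is a sum of $k$ i.i.d. integrable terms of mean $g$. Hence $\mathbb Ef_k\to1$.

*Stage 2: every generator is rejected.* Run any forward generator. Let $Y_l$ be its predictions and $\xi_l$ the standard normal noises actually added in (1). Put $\chi=\sum_{l\le n}|\xi_l|^2$ and
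$$
A=e^{i(X_0,X_1)-j(X_{t_n},X_1)}\prod_{l=1}^n\frac{B_l(X_{t_l}|X_{t_{l-1}},X_1)}{B_l(X_{t_l}|X_{t_{l-1}},Y_l)}=\exp\Big(S+\frac{\chi-nkd}2\Big).
$$
Given everything up to step $n$, the law of $X_1$ is a kernel $K(dy|x_{t_n})$ that depends only on the current state.

In $\mathbb EA$, the denominators cancel the transition densities of the chain, and the $Y_l$ then integrate out. By Tonelli's theorem and (9),
$$
\mathbb EA=\iint r_n(x)\,K(dy|x)\,dx=1.
$$
If $S>kg/2$, then either $A>e^{kg/4}$ or $\chi<nkd-kg/2$. A chi-squared variable with $\nu$ degrees of freedom falls below $\nu-u$ with probability at most $e^{-u^2/(4\nu)}$ [20, Lemma 1]. Together with Markov's inequality, this gives
$$
\mathbb E_{P^G}f_k\le e^{-kg/4}+e^{-kg^2/(16nd)}.
$$
So with $\mathcal F_0=\{f_k\}$, condition (E2) fails for every fixed $\delta<1$ and all large $k$. ∎

**Proof of Theorem 3.4.** For bounded supports, (2) gives $\varphi(x)=\log\int e^{\langle x,y\rangle/\epsilon'-\psi(y)}p_1(dy)$, and similarly for $\psi$. The potentials are therefore Lipschitz, hence bounded on the supports, so $q_{\epsilon'}$ is regular. For Gaussian marginals, $q_{\epsilon'}$ is a nondegenerate Gaussian and again regular.

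Let $\epsilon\le\epsilon'<\infty$ and $0<t<1$. Add to $X_t$ independent Gaussian noise of covariance $(\epsilon'-\epsilon)t(1-t)I$, and call the result $X'_t$. Then $(X_0,X'_t,X_1)$ follows the SB of volatility $\epsilon'$, so it is Markovian. Data processing and the chain rule give
$$
I(X_t;X_1)\ge I(X'_t;X_1)=I(X_0;X_1)+I(X'_t;X_1|X_0). \tag{10}
$$
The last term is positive, because $\mathrm{Cov}(X'_t,X_1|X_0)=t\,\mathrm{Cov}(X_1|X_0)\ne0$.

For $\epsilon'=\infty$ we have $I(X_0;X_1)=0<I(X_t;X_1)$. The reversed inequalities follow by symmetry. Thus $\Delta>0$ and Theorem 3.3(a) applies. ∎

### B.2 Proofs for Statements in Section 3.3

**Proof of Theorem 3.6.** Below, $c,C>0$ do not depend on $k,L,\delta$ or the block lengths. Fix $R,\gamma$ as in (6). For exact marginals, also require $I(U;X_1)<R-\gamma$.

For $1\le n\le N$, the law of $X_{t_n}$ given $U$ is a convolution with $\mathcal N(0,\sigma_n^2I)$. So $i_n$ exists, and its mean is finite because $X_{t_n}$ has a finite second moment. Every information density satisfies $\mathbb Ee^{-i}\le1$. Using this for $n\geq1$ and regularity for $n=0$, Chernoff's bound gives, on a block of length $\ell$,
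$$
\Pr\{i_0>\ell(R-\gamma)\}\le e^{-c\ell},\qquad \Pr\{i_n\le\ell(R+\gamma)\}\le e^{-c\ell}\quad(1\le n\le N). \tag{11}
$$

*Stage 1: one block.* Let $u_1,\dots,u_{M_\ell}$ be the codewords, where $M_\ell=\lceil e^{\ell R}\rceil$. Define the *ideal process* $\bar P$ by drawing an index $J$ uniformly and then drawing the trajectory from its conditional law given the key $u_J$.

The density of $\bar P_0$ with respect to $p_0^{\otimes\ell}$ is $M_\ell^{-1}\sum_je^{i_0(u_j,x)}$. For almost every $x$, this is an average of independent terms of mean one. Split each term according to whether $i_0\le\ell(R-\gamma)$.

The average of the first parts has variance at most $e^{\ell(R-\gamma)}/M_\ell\le e^{-\gamma\ell}$. The average of the second parts has mean absolute deviation at most twice its mean. That mean integrates over $x$ to the first probability in (11). Hence
$$
\mathbb E\,\mathrm{TV}(\bar P_0,p_0^{\otimes\ell})\le\tfrac12e^{-\gamma\ell/2}+e^{-c\ell}. \tag{12}
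$$
Under the additional hypothesis, the same argument gives (12) at time $1$.

Now consider the threshold test along an ideal trajectory. By (11), $u_J$ fails it at $t_n$ with probability at most $e^{-c\ell}$. Any other codeword is independent of the trajectory. By Markov's inequality, it passes with probability at most $e^{-\ell(R+\gamma)}$. So the probability that some other codeword passes is at most $2e^{-\gamma\ell}$.

The first step of the generator samples exactly the law of $J$ given $x_0$. If started from $\bar P_0$, the generator chain can therefore be coupled to the ideal process until the first decoding error. By (12), the expected TV distance between the actual chain and $\bar P$ is at most $Ce^{-c\ell}$.

If instead $x_{t_n}$ is drawn from $r_q^{\otimes\ell}$ independently of the codebook, some codeword passes with probability at most $2e^{-\gamma\ell}$. When none passes, the generator is honest.

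*Stage 2: all blocks.* For an integer $1\le m\le k$, partition the coordinates into blocks with lengths in $[m,2m)$, and use independent codebooks. From now on $\bar P$ is the product of the ideal processes, and $r=r_q^{\otimes k}$. With $\eta=Cke^{-cm}$, summing over blocks gives
$$
\mathbb E\,\mathrm{TV}(P^G,\bar P)\le\eta,\qquad \mathbb E\,\mathrm{TV}(r_{n-1,n},\,r_{n-1}\otimes K_n)\le\eta\quad(n\ge2). \tag{13}
$$
For exact marginals, let $\nu$ be the terminal law of $P^G$ and put $\alpha=\mathrm{TV}(\nu,p_1^{\otimes k})$. By (12) at time $1$ and (13), $\mathbb E\alpha\le2\eta$. A maximal coupling gives a kernel that maps $\nu$ to $p_1^{\otimes k}$ and moves a $\nu$-distributed point with probability $\alpha$. It moves a $p_1^{\otimes k}$-distributed point with probability at most $2\alpha$.

Compose $G_{N+1}$ with this kernel. The last step adds no noise, so the terminal marginal becomes exact. The bounds (13) persist with a larger $C$.

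*Stage 3: the discriminators.* Let $M=M_m$. Let $\Lambda$ be a kernel on trajectories that is independent of these codebooks, and let $\mathcal F$ have complexity at most $L$. We claim
$$
\mathbb E\,d_{\mathcal F}(P^G\Lambda,\,r\Lambda)\le\eta+\sqrt{L/M}. \tag{14}
$$
In each block, independently choose a uniform ordered list of $M$ distinct indices. For each $j\le M$, concatenate the $j$-th listed codewords, draw a trajectory given this key, and apply $\Lambda$.

Unconditionally, the $M$ results are independent samples of $r\Lambda$. Given the codebooks, each has law $\bar P\Lambda$. Jensen's inequality and (4) give $\mathbb E\,d_{\mathcal F}(\bar P\Lambda,r\Lambda)\le\sqrt{L/M}$. Since $d_{\mathcal F}\le\mathrm{TV}$, the first bound in (13) proves (14).

*Stage 4: the equilibrium.* Construct $H$ in the same way, with independent codebooks. Put $\beta=C(k+\sqrt L)e^{-cm}$, with constants chosen so that $\beta$ bounds (13) and (14) in both directions.

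Take $\Lambda$ to be the identity, or the kernel that resamples the bridge. Both preserve $r$. So each distance in (E2) has expectation at most $\beta$.

For (E1) with $T=r$, the first step satisfies $r_0\otimes K_1=P^G_{0,1}$ and is covered by (14). The other steps are covered by (13). For $T=\mathrm{proj}_{\mathcal R}P^H$, the triangle inequality bounds the $n$-th loss by
$$
d_{\mathcal F_n}(T_{n-1,n},r_{n-1,n})+d_{\mathcal F_n}(r_{n-1,n},r_{n-1}\otimes K_n)+d_{\mathcal F_n}(r_{n-1}\otimes K_n,T_{n-1}\otimes K_n).
$$
We have just bounded the middle term. The outer terms are instances of (14) for $H$, because $K_n$ is independent of the backward codebooks. The losses of $H$ are handled symmetrically.

The sum of all these distances has expectation at most $C_N\beta$, so it is at most $C_N\beta$ for some choice of codebooks. We get $C_N\beta\le\delta$ for some $m\le C\log(2kL/\delta)$. This $m$ is admissible under the condition of Definition 3.2. The number of codewords is at most $Cke^{Cm}$, which is at most $(2kL/\delta)^C$ after enlarging $C$. ∎

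**Proof of Theorem 3.7.** We construct the forward key. The backward one is symmetric.

*Stage 1: a family of keys.* Suppose the density of $q$ is $e^{\kappa\langle x,y\rangle}$ times a function of $x$ and a function of $y$. For $q_{\epsilon'}$ we have $\kappa=1/\epsilon'$. With an independent standard normal $Z$, put
$$
\lambda=1/\epsilon-\kappa,\qquad V=\sqrt{|\lambda|}\,\big(X_1-\mathrm{sgn}(\lambda)X_0\big)+Z. \tag{15}
$$
The likelihood of $V$ contributes the cross term $e^{\lambda\langle x,y\rangle}$. Given $V$, the endpoint density therefore has cross term $e^{\langle x,y\rangle/\epsilon}$. So the trajectory is conditionally both reciprocal and Markovian.

Fix $\tau\in\{t_0,\dots,t_N\}$. Using fresh randomness, draw $Y$ from the law of $X_1$ given $(V,X_\tau)$. We claim that $U=(V,Y)$ is a key.

- Conditioning on $Y$ multiplies the trajectory density by a function of $x_\tau$, which preserves the Markov property.
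- Jointly with $V$ and the trajectory up to $\tau$, the variable $Y$ has the same law as $X_1$. So the transitions up to $\tau$ are $B_n(\cdot|x,Y)$.
- After $\tau$, the transitions do not depend on $Y$. They are those of the honest generator for the coupling conditioned on $V$.

*Stage 2: strict inequalities at $\epsilon'=\epsilon$.* Here $V$ is independent of everything else. Put $J_\tau(t)=I(Y;X_t)$. We claim
$$
J_\tau(t)>J_\tau(0)\quad(0<t\le\tau),\qquad J_\tau(t)>J_\tau(1)\quad(\tau\le t<1). \tag{16}
$$
The first inequality follows from (10).

For the second, $Y$ and $X_1$ are independent given $X_t$, so $J_\tau(t)-J_\tau(1)=I(Y;X_t|X_1)$. Suppose this vanishes. Then the conditional law of $Y$ given $(X_t,X_1)$ is both a function of $X_t$ and a function of $X_1$. The law of $(X_t,X_1)$ is equivalent to the product of its marginals, so this conditional law is constant. Thus $Y$ is independent of $X_1$.

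But $\mathrm{Cov}(Y,X_1)=\mathrm{Cov}(\mathbb E[X_1|X_\tau])$. Given $X_\tau=z$, the density of $X_1$ with respect to $p_1$ is
$$
f(y|z)\propto e^{\langle z,y\rangle/(\epsilon(1-\tau))}\,w(y),
$$
where $w$ is bounded away from $0$ and $\infty$ on the support. So $\mathbb E[X_1|X_\tau=z]$ is the gradient of a strictly convex function of $z$, and the covariance is nonzero. This contradiction proves (16).

Next let $g(\tau)=J_\tau(1)-J_\tau(0)$. By (16), $g(0)<0$. If $g(t_N)\le0$, take $\tau=t_N$.

Otherwise there is $j$ with $g(t_j)\le0<g(t_{j+1})$. Choose $\tau\in\{t_j,t_{j+1}\}$ independently at random so that $\mathbb Eg(\tau)=0$, and append $\tau$ to the key. The two endpoint informations are then equal. The first inequality in (16) applies at $t_1,\dots,t_j$, and the second at $t_{j+1},\dots,t_N$.

In both cases,
$$
\max\{I(U;X_0),I(U;X_1)\}<\min_{1\le n\le N}I(U;X_{t_n}). \tag{17}
$$
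The endpoint information densities are bounded above. For $(X_0,Y)\sim q_\epsilon$, this follows from (2). The pair $(Y,X_1)$ has density $\mathbb E[f(y|X_\tau)f(y'|X_\tau)]$ with respect to $p_1\otimes p_1$. This is bounded because $f(y|z)\le e^{C(1+|z|)}$ and $X_\tau$ has sub-Gaussian tails.

*Stage 3: continuity.* Keep the law of $\tau$ fixed and let $\epsilon'\to\epsilon$. The potentials in (2) are uniformly Lipschitz. By Arzelà–Ascoli and the uniqueness of (2), their sum converges uniformly on the supports. Hence
$$
\omega=\sup\big|\log(dq_{\epsilon'}/dq_\epsilon)\big|+\sqrt{|\lambda|}\to0.
$$
The density ratio between the laws of $(V,X)$ at $\epsilon'$ and at $\epsilon$ lies between $e^{-C\omega(1+|v|)}$ and $e^{C\omega(1+|v|)}$. Marginalizing and conditioning at fixed $v$ preserve bounds of this form. They therefore hold for the laws of $U$ and $(U,X_{t_n})$. For the law of $X_{t_n}$, the ratio lies between $e^{-\omega}$ and $e^{\omega}$.

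So each information density changes by at most $C\omega(1+|v|)$, and the endpoint pairs remain regular. At $\epsilon$, the variable $V$ is an independent Gaussian, so dominated convergence shows that every term in (17) converges. Thus (17) holds for $\epsilon'$ near $\epsilon$, and Theorem 3.6 applies. ∎

**Proof of Proposition 3.8.** Repeat the proof of Theorem 3.6 with $k=\ell=1$, key $U=X_1$, $M=\lceil L/\delta^2\rceil$ codewords and threshold $\log(2L/\delta^3)$. Since $i_0=0$, there is no error at time $0$. At each later step, the true codeword fails with probability at most $\delta$. A false one passes with probability at most $M\delta^3/(2L)\le\delta$. So (13) holds with $\eta=2N\delta$, and $\sqrt{L/M}\le\delta$. Stages 3 and 4 give the claim. ∎

### B.3 Proofs for Statements in Section 3.4

**Proof of Theorem 3.9.** (a) Put $u=t/(1-t)$. The variable $X_t/(1-t)$ equals $(\rho+u)X_1$ plus independent Gaussian noise of variance $1-\rho^2+\epsilon u$. Hence $I(X_t;X_1)-I(X_0;X_1)$ has the sign of
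$$
\frac{(\rho+u)^2}{1-\rho^2+\epsilon u}-\frac{\rho^2}{1-\rho^2}.
$$
This is the sign of $(2\rho+u)(1-\rho^2)-\epsilon\rho^2$. Reversing time replaces $u$ by $1/u$. The smallest value that occurs is $s$, and Theorem 3.3 gives (a).

(b) Use $U=(V,Y)$ from Stage 1 of the proof of Theorem 3.7, with $\kappa=\rho/(1-\rho^2)$ and $\tau=\frac12$. We define it through the continuous-time bridge, so $\frac12$ need not be a grid point.

Given $V$, the trajectory density is a product of heat kernels and one Gaussian factor at each endpoint. Both factors have precision
$$
h=\frac1{1-\rho^2}-\frac1\epsilon+|\lambda|=\max\Big\{\frac1{1+\rho},\ \frac1{1-\rho}-\frac2\epsilon\Big\}>0.
$$
Conditioning on $Y$ adds a Gaussian factor at time $\frac12$. So given $U$ the trajectory is Gaussian and Markovian, and its covariance is invariant under $t\mapsto1-t$.

*Stage 1: $U$ is a key.* A Gaussian transition from $t'$ to $t$ has the form (3) whenever its variance is at least the bridge variance
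$$
\sigma^2(t',t)=\epsilon(t-t')(1-t)/(1-t').
$$
For $t\le\frac12$ the two variances are equal. For $t'\ge\frac12$, the variance is $\mathrm{Var}(X_t|X_{t'},V)$, which is at least $\mathrm{Var}(X_t|X_{t'},V,X_1)=\sigma^2(t',t)$.

For $t'<\frac12<t$, the conditional regression coefficient of $X_t$ on $X_{1/2}$ is
$$
\frac{1/h+\epsilon(1-t)}{1/h+\epsilon/2}\ge2(1-t).
$$
The variance is therefore at least $4(1-t)^2\sigma^2(t',\frac12)+\sigma^2(\frac12,t)=\sigma^2(t',t)$.

*Stage 2: the informations.* Let $v(t)=\mathrm{Var}(X_t|U)$, so that $v(t)=v(1-t)$. For $t\le\frac12$,
$$
v(t)=\mathrm{Var}(X_t|V,X_1)=\Big(\frac1{1/h+\epsilon t}+\frac1{\epsilon(1-t)}\Big)^{-1}=v(0)(1-t)(1+\epsilon ht).
$$
Also $\mathrm{Var}X_t=1-t(1-t)(2-2\rho-\epsilon)$ and $I(U;X_t)=\frac12\log(\mathrm{Var}X_t/v(t))$. The endpoint pairs are regular and have equal mutual information.

For $0<t\le\frac12$, the inequality $I(U;X_t)>I(U;X_0)$ reduces to
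$$
\epsilon h+1-2\rho-\epsilon<\frac t{1-t}.
$$
By symmetry, it holds at all intermediate grid points when the left side is below $s$. Substituting the two expressions for $h$ gives the two inequalities in (8). The backward key is the mirror image, so Theorem 3.6 applies with exact marginals. ∎

### B.4 Proofs for Statements in Section 3.5

**Proof of Proposition 3.10.** Let $P^{[n]}$ start from $p_0$, use the transitions of $\mathrm{proj}_{\mathcal M}T$ for the first $n$ steps, and use those of $G$ afterwards. Then $P^{[0]}=P^G$ and $P^{[N+1]}=\mathrm{proj}_{\mathcal M}T$.

The pair $(x_{t_{n-1}},x_{t_n})$ has law $T_{n-1,n}$ under $P^{[n]}$, and law $T_{n-1}\otimes K_n$ under $P^{[n-1]}$. Under both, the conditional expectation of $f$ given this pair is $f^{(n)}$. So the two expectations of $f$ differ by at most $\mathrm{Loss}(G|T)$. Summing over $n$ gives the result. ∎
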